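# Bilevel optimization with one outer variable per sample: optimal rates that do not grow with the dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data hyper-cleaning, data selection and relabeling, each of the $n$ training samples carries its own outer variable. Existing guarantees for stochastic bilevel solvers say little about such problems, because the squared norm of the hypergradient is $O(1/n)$ at every point. We determine their complexity for the Frank–Wolfe gap, which does not shrink with $n$. With $N$ training and validation samples in total, a gap of $\varepsilon$ is reached in
$$O\big(\min\{\sqrt N\,\varepsilon^{-2},\ \varepsilon^{-3}\}\big)$$
oracle calls, in any dimension. On a large dataset, the method reads only $O(\varepsilon^{-2})$ samples and returns a rule that decides any other sample with one call. The reason is that the set of all models reachable by reweighting has bounded Gaussian width. We prove that the rate is optimal for randomized algorithms, already for data hyper-cleaning, up to a factor $\varepsilon^{-o(1)}$ that is polylogarithmic when $N\ge\varepsilon^{-2}$. The lower bound holds even with a single validation sample.

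## 1 Introduction

Bilevel optimization is a standard way to learn which data to train on [11, 23, 5]. One takes a decision for each training sample, fits a model, and judges the decisions by a validation loss. Suppose that sample $i$ admits $K$ actions and that action $a$ gives it the training loss $G_{ia}$. Allowing mixtures of actions, the problem reads
$$\min_{x\in\Delta_K^n}h(x)=F(z^*(x)),\qquad z^*(x)=\arg\min_{z\in\mathbb R^p}G(z,x),\tag{1}$$
where
$$F(z)=\frac1m\sum_{j=1}^mF_j(z),\qquad G(z,x)=\frac1n\sum_{i=1}^n\sum_{a=1}^Kx_{ia}G_{ia}(z).$$
*Data hyper-cleaning* is the case of two actions. Keeping a sample gives $\ell_i(z)+\frac\mu2\|z\|^2$, with $\ell_i$ convex, and dropping it gives $\frac\mu2\|z\|^2$. Actions can also be candidate labels or augmentations.

Implicit differentiation gives
$$\frac{\partial h}{\partial x_{ia}}=\frac1n\,v^*(x)^\top\nabla G_{ia}(z^*(x)),\qquad v^*(x)=-[\nabla^2_{11}G(z^*(x),x)]^{-1}\nabla F(z^*(x)).\tag{2}$$
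Dagréou, Ablin, Vaiter and Moreau [8] observed that $z$, $v$ and $x$ can move together along directions that are linear in the samples. This led to SABA, which reaches $\mathbb E\|\nabla h\|^2\le\epsilon'$ in $O(N^{2/3}/\epsilon')$ calls, where $N=n+m$. Later methods reduced this to $O(N+\sqrt N/\epsilon')$ [9, 7].

Hyper-cleaning is one of the two main experiments of [8], but these bounds are poorly suited to it. By (2), $\|\nabla h(x)\|^2=O(1/n)$ for every $x$. Duplicating the dataset therefore makes any decision look more stationary. We use instead the Frank–Wolfe gap
$$\operatorname{Gap}(x)=\max_{x'\in\Delta_K^n}\langle\nabla h(x),x-x'\rangle .$$
It is the first-order gain available from revising all decisions at once, and duplication leaves it unchanged. When keep-weights are parametrized by sigmoids, as in [8], it dominates the $\ell^1$ norm of the hypergradient.

Converting the best Euclidean bound above into an $\ell^1$ bound of $\varepsilon$ costs $O(n\sqrt N\varepsilon^{-2})$ calls. Full-batch Frank–Wolfe [16] needs only $\tilde O(N\varepsilon^{-2})$. These results thus leave open whether sampling helps at all when the outer dimension grows with the data.

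**Contributions.** In Section 2 we combine the joint $(z,v)$ dynamics of [8] with one best response per iteration. We also give a procedure that turns a solution on a subsample into a rule for the whole dataset. Section 3 contains three results.

- **A uniform subsampling theorem.** Every decision on a random subsample of size $k$, however it is chosen, extends to the full problem with the same value and gap up to $O(k^{-1/2})$. The error does not depend on $n$, $m$ or $p$ (Theorem 3.7).
- **A sublinear algorithm.** A gap of $\varepsilon$ costs $O(\min\{\sqrt N,\varepsilon^{-1}\}\varepsilon^{-2})$ calls on $O(\varepsilon^{-2})$ samples (Theorem 3.8). These are the rates of single-level stochastic Frank–Wolfe [28], so neither the inner problem nor the $n$ outer variables changes the order of the cost.
- **Matching lower bounds.** The number of calls is optimal up to a subpolynomial factor, for all $m\ge1$ and $n\ge\log^2(1/\varepsilon)$ (Theorem 3.9). The number of samples is optimal up to a constant (Proposition 3.10).

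**Related work.** The finite-sum bilevel methods [8, 9, 7] and their fully first-order counterpart [30] measure Euclidean stationarity. The lower bound of [9] involves only the number $m$ of outer samples. Appendix A compares the rates.

For per-sample variables, Borsos et al. [5] use greedy selection and Zhou et al. [31] use policy gradients. Both solve an inner problem at each outer step. Ivanova and Ablin [14] show that warm-started dynamics can collapse onto sparse weights. Xiao and Chen [27] prove global convergence for least-squares hyper-cleaning under structural conditions.

The closest structural idea is that of Bonnans et al. [4]. They relax per-agent decisions by randomization and apply Frank–Wolfe. Their objective is a convex function of an explicit average, and their iterations involve all agents.

Our algorithm borrows block-coordinate Frank–Wolfe steps [17], the SARAH/SPIDER estimator [22, 10] and Blackwell's approachability strategy [3]. Theorem 3.7 is analogous to the sampling theorems for dense constraint satisfaction [1].

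The single-level lower bounds of [10, 2], and those for Frank–Wolfe gaps on a ball [6], use a dimension polynomial in $1/\varepsilon$. They do not transfer directly, because reweighting cannot fill a large ball in high dimension (Lemma 3.4). We instead adapt the hidden paths of [12, 25, 13], add noise to them, and nest them at several scales.

**Notation.** We write $[n]=\{1,\dots,n\}$. The simplex of $\mathbb R^K$ is $\Delta_K$, with vertices $\mathbf e_a$. The Gaussian width of a set $Z$ is $\mathrm w(Z)=\mathbb E\sup_{y\in Z}\langle g,y\rangle$, for $g$ standard Gaussian. In upper bounds, $C$ and $O(\cdot)$ hide factors polynomial in $K$ and in the constants $L$ and $1/\mu$ of Section 3.1, and nothing else.

## 2 Proposed framework

Let $y=(z,v)$, and let $\xi=(i,j)$ be uniform on $[n]\times[m]$. For each action, define the direction and the score
$$D_{\xi a}(y)=\big(\nabla G_{ia}(z),\ \nabla^2G_{ia}(z)v+\nabla F_j(z)\big),\qquad s_{ia}(y)=v^\top\nabla G_{ia}(z).$$
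Set $D_\xi(y,x)=\sum_ax_{ia}D_{\xi a}(y)$ and $D(y,x)=\mathbb E_\xi D_\xi(y,x)$. This is the pair $(D_z,D_v)$ of [8]. Its unique zero in $y$ is $y^*(x)=(z^*(x),v^*(x))$.

**Proposition 2.1.** *We have $\operatorname{Gap}(x)=-\frac1n\sum_i\min_as_{ia}(y^*(x))$.*

Thus the value and the gap depend on $x$ only through $y^*(x)$. To transfer a solution between datasets, it suffices to reproduce this one point. The algorithms below use the set $\mathcal Y$ and the inner product defined in Section 3.1.

### 2.1 The PERBA algorithm

PERBA (PER-sample Bilevel Algorithm) tracks $y^*(x)$ while revising one decision at a time.

> **Algorithm 1 (PERBA).** Input: $x^0$, $y^0=0$, steps $\rho>0$ and $\gamma\in(0,1]$, horizon $T$. For $t=0,\dots,T-1$:
>
> 1. If $N$ divides $t$, compute $d^t=D(y^t,x^t)$. Otherwise draw $\xi$ and set
> $$d^t=d^{t-1}+\big[D(y^{t-1},x^t)-D(y^{t-1},x^{t-1})\big]+\big[D_\xi(y^t,x^t)-D_\xi(y^{t-1},x^t)\big].$$
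> 2. Set $y^{t+1}=\Pi_{\mathcal Y}(y^t-\rho d^t)$.
> 3. Draw a fresh $i$ and take $a\in\arg\min_as_{ia}(y^t)$. Set $x_i^{t+1}=(1-\gamma)x^t_i+\gamma\mathbf e_a$ and leave the other blocks unchanged.
>
> Return $(x^t,y^t)$ for a uniformly random $t<T$.

The first bracket in step 1 involves only the sample just revised. The effect of moving $x$ is therefore computed exactly and adds no variance. On average, an iteration takes $O(1)$ oracle calls and $O(p)$ arithmetic operations.

### 2.2 From a subsample to a cleaning rule

For $y\in\mathcal Y$ and $u\in\mathbb R^{2p}$, let $a_i(u)$ be the smallest minimizer of $a\mapsto\langle u,D_{(i,j)a}(y)\rangle$. It does not depend on $j$.

> **Algorithm 2 (extension).** Input: $y\in\mathcal Y$ and $k$. Set $u^0=0$. For $t=0,\dots,k-1$, draw a fresh $\xi=(i,j)$ and set $u^{t+1}=u^t+D_{\xi,a_i(u^t)}(y)$. Return the rule
> $$\hat x_i=\frac1k\sum_{t<k}\mathbf e_{a_i(u^t)},\qquad i\in[n].$$

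The rule is stored as $(y,u^0,\dots,u^{k-1})$. Evaluating $\hat x_i$ takes one call on sample $i$ at the point $y$. Drawing a single $t$ gives a pure action with law $\hat x_i$.

For a large dataset, the complete method draws $k\approx\varepsilon^{-2}$ pairs, runs Algorithm 1 on them, and passes the returned $y$ to Algorithm 2.

## 3 Theoretical analysis

The proofs are in Appendices B and C.

### 3.1 Background and assumptions

**Assumption 3.1.** Each $\nabla F_j$ is $L$-Lipschitz and $\|\nabla F_j(0)\|\le L$.

**Assumption 3.2.** Each $G_{ia}$ is $\mu$-strongly convex, its gradient and Hessian are $L$-Lipschitz, and $\|\nabla G_{ia}(0)\|\le L$.

These hold for regularized logistic regression with bounded features. When comparing values, we normalize $F_j(0)=0$.

An *oracle call* at $(i,j,z,v)$ returns the values and gradients of $F_j$ and of $G_{i1},\dots,G_{iK}$ at $z$, together with the products $\nabla^2G_{ia}(z)v$. Put
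$$R_z=\frac L\mu,\qquad R_v=\frac L\mu(1+R_z),\qquad \mathcal Y=\{\|z\|\le R_z,\ \|v\|\le R_v\}.$$
We equip the variable $y$ with the inner product
$$\langle y,y'\rangle=z^\top z'+\frac{\mu^2}{L^2(1+R_v)^2}\,v^\top v'.$$

**Lemma 3.3.** *Let $\nu=\mu/2$. There is $M$ with $\nu\le M\le C$ such that, on $\mathcal Y$, each $D_{\xi a}$ is $\nu$-strongly monotone, $M$-Lipschitz and bounded by $M$. The zero of any convex combination of these maps lies in $\mathcal Y$. The functions $s_{ia}$ and $F_j$ are bounded by $C$ and $C$-Lipschitz on $\mathcal Y$.*

In particular,
$$\|y-y^*(x)\|\le\|D(y,x)\|/\nu\qquad\text{for all }y\in\mathcal Y.\tag{3}$$

### 3.2 Fundamental lemmas

The first lemma shows that the set of reachable points is small, however many decisions there are.

**Lemma 3.4 (Bounded width).** *For $r\in[k]$ and $a\in[K']$, let $D_{ra}$ be any of the directions in Lemma 3.3. Let $Z$ be the set of zeros of the maps $\frac1k\sum_{r,a}x_{ra}D_{ra}$, $x\in\Delta_{K'}^k$. Then $\mathrm w(Z)\le C\sqrt{\log K'}$.*

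Let $S=(\xi_1,\dots,\xi_k)$ be independent uniform pairs. They define an instance of (1) with $n=m=k$, whose objects we mark with the subscript $S$. Let $Z_S=\{y_S^*(x):x\in\Delta_K^k\}$. Although $Z_S$ depends on the sample, averages concentrate uniformly over it.

**Lemma 3.5 (Uniform deviations).** *Let $A_{\xi a}$ be maps from $\mathcal Y$ to a Euclidean space, bounded by $C$ and $C$-Lipschitz. Put $\phi_\xi(y,u)=\min_a\langle u,A_{\xi a}(y)\rangle$. Then*
$$\mathbb E\sup_{y\in Z_S,\ \|u\|\le1}\Big|\mathbb E_\xi\phi_\xi(y,u)-\frac1k\sum_r\phi_{\xi_r}(y,u)\Big|=O(k^{-1/2}).$$

### 3.3 Analysis of PERBA and of the extension

Throughout, $\varepsilon\in(0,1]$ and Assumptions 3.1 and 3.2 hold.

**Theorem 3.6 (Convergence of PERBA).** *Take $\rho=\nu/(8M^2\sqrt N)$, $\gamma=\min\{1,n\varepsilon/\sqrt N\}$ and $T=\lceil n/(\gamma\varepsilon)\rceil$. Algorithm 1 makes $O(m+n\varepsilon^{-1}+\sqrt N\varepsilon^{-2})$ calls, and its output satisfies*
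$$\mathbb E\operatorname{Gap}(x)+\mathbb E\|y-y^*(x)\|\le C\varepsilon .$$

**Theorem 3.7 (Uniform subsampling).** *Let $(x,y)\in\Delta_K^k\times\mathcal Y$ be any randomized function of $S$. Let $\hat x$ be the output of Algorithm 2 on the full problem. Then*
$$\mathbb E\big|h(\hat x)-h_S(x)\big|+\mathbb E\big|\operatorname{Gap}(\hat x)-\operatorname{Gap}_S(x)\big|\le C\big(k^{-1/2}+\mathbb E\|y-y_S^*(x)\|\big).$$
*Replacing each $\hat x_i$ by an independent pure action with that law adds $O(n^{-1/2})$ to the bound.*

**Theorem 3.8 (Main upper bound).** *For all $n$, $m$ and $p$, one obtains $\hat x$ with $\mathbb E\operatorname{Gap}(\hat x)\le\varepsilon$, explicitly or as a rule, in*
$$O\big(\min\{\sqrt N,\varepsilon^{-1}\}\,\varepsilon^{-2}\big)$$
*oracle calls on $O(\varepsilon^{-2})$ distinct samples.*

Writing out all $n$ decisions takes one further pass. When $n\ge\varepsilon^{-2}$, they can be pure actions with gap $O(\varepsilon)$, so hyper-cleaning returns an actual subset of the data.

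### 3.4 Optimality of the rates

We allow any randomized adaptive algorithm, with calls at arbitrary points. After its last call, it may name one point and receive the answers of all training samples there for free. It then outputs $\hat x$. This model covers both explicit outputs and rules.

**Theorem 3.9 (Main lower bound).** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $m\ge1$ and $n\ge\log^2(1/\varepsilon)$. Suppose that an algorithm makes at most $Q$ calls and guarantees $\mathbb E\operatorname{Gap}(\hat x)\le\varepsilon$ on every hyper-cleaning instance of these sizes with $\mu=1$ and $L=3$. Then*
$$Q\ \ge\ \frac{\min\{\sqrt N,\varepsilon^{-1}\}\,\varepsilon^{-2}}{\big(\log\frac1\varepsilon\big)^{C_0\log\log\frac1\varepsilon}}.$$
*If $N\ge\varepsilon^{-2}$, then $Q\ge\varepsilon^{-3}/\log^{C_0}(1/\varepsilon)$.*

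The hard instance has dimension $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$. All its near-stationary points lie at the end of a path defined by secret keys. The keys must be discovered in order, and most of them can be learned only by averaging many samples.

**Proposition 3.10.** *There are absolute constants $c,C'>0$ such that, for $\varepsilon\le c$ and $m\ge C'\varepsilon^{-2}$, no algorithm that reads at most $c\varepsilon^{-2}$ distinct samples has the guarantee of Theorem 3.9.*

## 4 Conclusion

The directions of [8] are linear in the samples, and for problem (1) they are also linear in the decisions. This makes a revision cheap to track, keeps the reachable set small, and lets a subsample determine a rule for the whole dataset. The complexity is $\min\{\sqrt N,\varepsilon^{-1}\}\varepsilon^{-2}$ up to the factors in Theorem 3.9.

We have not optimized the dependence on $L/\mu$ or $K$. The analysis requires strong convexity of the inner losses and does not include hyperparameters shared between samples.

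## Appendix A. Comparison between methods

The first two rows take the published Euclidean bounds for the sigmoid parametrization, grant their assumptions, and apply $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$.

| Method | Criterion | Oracle calls |
|---|---|---|
| SABA [8] | $\ell^1$ norm of the hypergradient | $O(nN^{2/3}\varepsilon^{-2})$ |
| SRBA, SPABA [9, 7] | $\ell^1$ norm of the hypergradient | $O(n\sqrt N\varepsilon^{-2})$ |
| Full-batch Frank–Wolfe [15, 16] | gap | $\tilde O(N\varepsilon^{-2})$ |
| Theorem 3.8 | gap | $O(\min\{\sqrt N,\varepsilon^{-1}\}\varepsilon^{-2})$ |
| Lower bound, Theorem 3.9 | gap | $\min\{\sqrt N,\varepsilon^{-1}\}\varepsilon^{-2+o(1)}$ |

The gap is the stronger criterion. A sample with keep-weight $w$ and score difference $s$ contributes $(ws_++(1-w)s_-)/n$ to the gap. It contributes only $w(1-w)|s|/n$ to the $\ell^1$ norm.

## Appendix B. Proofs of the upper bounds

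We use three classical facts.

- **Sudakov–Fernique** [26, Section 7.2]. If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
- **Gaussian concentration** [20]. If $W_1,\dots,W_{K'}$ are $R$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_aW_a\le\max_a\mathbb EW_a+R\sqrt{2\log K'}$.
- **Talagrand's comparison theorem** [24, Section 2.4]. Let $X$ be a process on a subset $Z$ of a Euclidean space with $\mathbb P(|X_y-X_{y'}|\ge t)\le2\exp(-t^2/(b^2\|y-y'\|^2))$. Then $\mathbb E\sup_{y,y'}|X_y-X_{y'}|$ is at most an absolute constant times $b\,\mathrm w(Z)$.

### B.1 Proofs of Proposition 2.1 and Lemma 3.3

By (2), the gap equals $\frac1n\sum_i(\sum_ax_{ia}s_{ia}-\min_as_{ia})$, evaluated at $y^*(x)$. The first part is $v^{*\top}\nabla_1G(z^*,x)=0$. This proves Proposition 2.1.

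For $y,y'\in\mathcal Y$, write $\alpha=\|z-z'\|$, $\beta=\|v-v'\|$ and $b=\mu/(L(1+R_v))$. The assumptions give
$$\langle D_{\xi a}(y)-D_{\xi a}(y'),y-y'\rangle\ge\mu\alpha^2+b^2\big(\mu\beta^2-L(1+R_v)\alpha\beta\big)\ge\tfrac\mu2(\alpha^2+b^2\beta^2).$$
At the zero of a convex combination, strong convexity gives $\|z\|\le R_z$. Then $\|\nabla F_j(z)\|\le L(1+R_z)$, so $\|v\|\le R_v$. The boundedness and Lipschitz claims follow from the assumptions because $\mathcal Y$ is bounded. ∎

### B.2 Proof of Lemma 3.4

The maps $T_{ra}=I-\nu M^{-2}D_{ra}$ are bounded by $C$ on $\mathcal Y$. They are Lipschitz there with constant $\varpi=(1-\nu^2/M^2)^{1/2}<1$.

Every $y\in Z$ satisfies $y=\frac1k\sum_{r,a}x_{ra}T_{ra}(y)$ for some $x$. Hence
$$\sup_{y\in Z}\langle g,y\rangle\le\frac1k\sum_r\max_aW_{ra}(g),\qquad W_{ra}(g)=\sup_{y\in Z}\langle g,T_{ra}(y)\rangle .$$
Sudakov–Fernique gives $\mathbb EW_{ra}\le\varpi\,\mathrm w(Z)$, and $W_{ra}$ is $C$-Lipschitz in $g$. Therefore
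$$\mathrm w(Z)\le\varpi\,\mathrm w(Z)+C\sqrt{2\log K'}.$$
The width is finite because $Z$ is bounded in a finite-dimensional space. Rearranging proves the lemma. ∎

### B.3 Proof of Lemma 3.5

Let $S'$ be an independent copy of $S$. Define $Z$ as in Lemma 3.4, giving position $r$ the $2K$ directions $D_{\xi_ra}$ and $D_{\xi'_ra}$. Then $Z_S\subset Z$ and $\mathrm w(Z)\le C$. Moreover, $Z$ is unchanged when any $\xi_r$ is swapped with $\xi'_r$.

We may therefore symmetrize over $Z$ and then replace the random signs by Gaussians [19]. Since $u=0$ is allowed, removing the absolute value costs a factor of two. The quantity to bound is thus at most an absolute constant times
$$\mathbb E\sup_{y\in Z,\ \|u\|\le1}\frac1k\sum_rg_r\phi_{\xi_r}(y,u).$$

Condition on $S$ and $S'$. We have $|\min_a\alpha_a-\min_a\alpha'_a|^2\le\sum_a|\alpha_a-\alpha'_a|^2$. By Sudakov–Fernique, as in vector contraction [21], the last expectation is at most
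$$\mathbb E\sup_{y\in Z}\|X_y\|,\qquad X_y=\frac1k\sum_{r,a}g_{ra}A_{\xi_ra}(y).$$
For fixed $y$, $\mathbb E\|X_y\|\le C/\sqrt k$.

The centered Gaussian vector $X_y-X_{y'}$ has second moment at most $C\|y-y'\|^2/k$, so its norm is sub-Gaussian at that scale. The same then holds for $\|X_y\|-\|X_{y'}\|$. Talagrand's theorem bounds the expected oscillation of $\|X_y\|$ over $Z$ by $C\,\mathrm w(Z)/\sqrt k$. ∎

### B.4 Proof of Theorem 3.6

Put $\theta=\gamma/n$ and $|x-x'|_*=\frac1n\sum_i\|x_i-x'_i\|_1$. By (3), $\|y^*(x)-y^*(x')\|\le C|x-x'|_*$. Together with (2), this gives
$$h(x')\le h(x)+\langle\nabla h(x),x'-x\rangle+C|x-x'|_*^2.\tag{4}$$
Each iteration has $|x^{t+1}-x^t|_*\le2\theta$. Define
$$\delta_t=\|y^t-y^*(x^t)\|,\quad e^t=d^t-D(y^t,x^t),\quad \mathcal D^2=\sum_{t<T}\mathbb E\delta_t^2,\quad\mathcal E^2=\sum_{t<T}\mathbb E\|e^t\|^2.$$

**Estimation error.** Between two full passes, $e^t$ is a martingale started at zero. Its increments have conditional second moment at most $M^2\|y^t-y^{t-1}\|^2$. Also, $\|y^{t+1}-y^t\|\le\rho(M\delta_t+\|e^t\|)$. Hence $\mathcal E\le\sqrt NM\rho(M\mathcal D+\mathcal E)$, and the choice of $\rho$ gives $\mathcal E\le\nu\mathcal D/4$.

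**Tracking error.** Since $\rho\le\nu/M^2$, Lemma 3.3 gives
$$\delta_{t+1}\le(1-\rho\nu/2)\delta_t+\rho\|e^t\|+C\theta .$$
Unrolling and applying Young's convolution inequality yields
$$\mathcal D\le C\rho^{-1/2}+2\mathcal E/\nu+C\theta\sqrt T/\rho .$$
We have $\theta\le\varepsilon/\sqrt N$ and $T\ge\sqrt N/\varepsilon^2$. It follows that $\mathcal D/\sqrt T\le C\varepsilon$.

**Descent.** A best response at $y^t$ is within $C\delta_t$ of the best score at $y^*(x^t)$. Averaging (4) over the revised sample gives
$$\mathbb Eh(x^{t+1})\le\mathbb Eh(x^t)-\theta\,\mathbb E\operatorname{Gap}(x^t)+C\theta\,\mathbb E\delta_t+C\theta^2 .$$
Since $|h|\le C$, the average gap is at most $C(1/(\theta T)+\mathcal D/\sqrt T+\theta)\le C\varepsilon$. The number of calls is $O(N+T)$. ∎

### B.5 Proofs of Theorems 3.7 and 3.8

Define the nonnegative, $M$-Lipschitz function
$$\delta(y)=\sup_{\|u\|\le1}\mathbb E_\xi\min_a\langle u,D_{\xi a}(y)\rangle .$$
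Let $\bar y=y^*_S(x)$. For every $u$,
$$\frac1k\sum_r\min_a\langle u,D_{\xi_ra}(\bar y)\rangle\le\langle u,D_S(\bar y,x)\rangle=0 .$$
Lemma 3.5 with $A=D$ therefore gives $\mathbb E\delta(y)\le Ck^{-1/2}+M\,\mathbb E\|y-\bar y\|$.

Condition on $y$. In Algorithm 2,
$$\mathbb E\big[\|u^{t+1}\|^2\mid u^t\big]\le\|u^t\|^2+2\delta(y)\|u^t\|+M^2 .$$
By induction, $(\mathbb E\|u^t\|^2)^{1/2}\le t\delta(y)+M\sqrt t$.

By the definition of the rule,
$$kD(y,\hat x)=\sum_{t<k}\mathbb E[u^{t+1}-u^t\mid u^t].$$
This differs from $u^k$ by a martingale with second moment at most $kM^2$. Hence $\mathbb E\|D(y,\hat x)\|\le\delta(y)+2M/\sqrt k$. Removing the conditioning and using (3), we get
$$\mathbb E\|y^*(\hat x)-\bar y\|\le C\big(k^{-1/2}+\mathbb E\|y-\bar y\|\big).$$

By Proposition 2.1, the value and the gap are averages of Lipschitz functions of $y^*$. It remains to compare their full and subsampled averages at $\bar y\in Z_S$. Lemma 3.5 does this, with $u=1$ and the scalar families $A_{\xi a}=F_j$ and $A_{\xi a}=s_{ia}$.

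If $x'$ is the independent rounding of $\hat x$, then $\mathbb E\|D(y^*(\hat x),x')\|^2\le M^2/n$. Another application of (3) completes the proof of Theorem 3.7.

For Theorem 3.8, first suppose that $N\le\varepsilon^{-2}$. Then the cost in Theorem 3.6 is $O(\sqrt N\varepsilon^{-2})$. Otherwise, apply Theorem 3.6 to a subsample of size $k=\lceil\varepsilon^{-2}\rceil$, and then Theorem 3.7. This costs $O(\varepsilon^{-3})$ calls. In both cases the expected gap is at most $C\varepsilon$, and we replace $\varepsilon$ by $\varepsilon/C$. ∎

## Appendix C. Proofs of the lower bounds

Auxiliary symbols are local to this appendix, and $c,C>0$ are absolute constants. We take $\varepsilon$ small and set
$$q=20\lceil\log_2(1/\varepsilon)\rceil,\qquad q'=2q+1,\qquad\delta=\frac1{8q'},\qquad I=[-\delta,1+\delta].$$
We build one layer of the path (C.1) and nest layers into a finite sum (C.2). We then realize that sum as a hyper-cleaning problem (C.3) and count the calls needed to reach the end of the path (C.4).

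### C.1 One layer

A layer has variables $w=(w^{[0]},w^{[1]},\theta)\in I^q\times I^q\times I$ and $\tau$, with $\tau/4\in I$. It may also depend on deeper variables $\tilde w$. The blocks $w^{[t]}$ are called *registers* and are indexed modulo 2.

An *admissible move* changes one $I$-valued coordinate at unit speed. It may lower a coordinate only if that coordinate is at least 0, and raise it only if it is at most 1.

**A chain of faces.** Take distinct keys $\kappa_0=0,\kappa_1,\dots,\kappa_T\in\{0,1\}^q$, and put $J=2T$. Define faces $\Phi_0,\dots,\Phi_J$ of $[0,1]^{q'}$ by
$$\Phi_{2t}=\{w^{[t]}=\kappa_t,\ \theta=t\bmod2\},\qquad\Phi_{2t+1}=\{w^{[t]}=\kappa_t,\ w^{[t+1]}=\kappa_{t+1}\}.$$
Only consecutive faces meet, and $\Phi_k\cap\Phi_{k+1}$ is a vertex $e_k$. Put $e_{-1}=0\in\Phi_0$.

For a face or vertex $\Phi$, define the affine function
$$d_\Phi(w)=\sum_{s\text{ fixed to }0}w_s+\sum_{s\text{ fixed to }1}(1-w_s),$$
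and write $d_k=d_{\Phi_k}$. If $d_k>0$, a *move toward $\Phi_k$* decreases one positive term of $d_k$. Such a move is admissible.

Fix a smooth $\psi$ equal to 1 on $(-\infty,\frac18]$ and to 0 on $[\frac14,\infty)$, with $\psi'<0$ in between. Put $b_k=\psi(d_k)$ and $b_{-1}=b_{J+1}=0$. Call $k$ *active* if $b_k>0$. An inactive $b_k$ has zero gradient.

If the coordinatewise rounding of $w$ is outside $\Phi_k$, then $d_k\ge\frac38$, so $b_k$ vanishes near $w$. Thus at most two indices are active, and they are consecutive. Define
$$\pi_k^\pm=b_k(1-b_{k\pm1}),\qquad\beta=\sum_k\pi_k^+=\sum_k\pi_k^-=1-\prod_k(1-b_k).$$

**Hints.** For $t<T$, a *hint* is a $C^1$ function $U_t(w^{[t+1]},\tilde w)$ with $|U_t|\le\frac12$. We require that its derivative in each register coordinate $s$, multiplied by $2(\kappa_{t+1})_s-1$, lie in $[0,1/q]$. The hint is *open* at a point if all these signed derivatives are at least $10^{-5}/q$. Put $U_T=0$.

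**Rewards.** With $\sigma=1/(400T)$, define
$$V_k^+=1+\sigma\begin{cases}4k+2-d_k/q'+U_{k/2},&k\text{ even},\\4k+2-d_{e_k}/q',&k\text{ odd},\end{cases}$$
$$V_k^-=1+\sigma\big(4(J-k)+2-d_{e_{k-1}}/q'\big),\qquad R^\pm=\sum_k\pi_k^\pm V_k^\pm .$$
All rewards $V_k^\pm$ lie in $[1,1.03]$. Pointwise, $V_k^+$ increases with $k$ and $V_k^-$ decreases with $k$.

**The layer function.** Let $\omega(\tau)=(1-\tau)_+^2/8$ and $\chi(\tau)=20(\tau-1)_+^2$. Let $\varphi(\tau)$ be smooth, equal to 0 for $\tau\le2$ and to 1 for $\tau\ge3$, with $0\le\varphi'\le2$. Set
$$f=\tau+\omega\,\frac{d_0}{q'}-(1-\varphi)\big(2(\tau+1)b_0+\chi R^-\big)-\varphi\chi R^+,\qquad\Gamma=\varphi\chi b_J .$$
Both are bounded by 200 in absolute value.

Descent follows the chain forward for large $\tau$ and returns to its start for small $\tau$. The *gate* $\Gamma$ detects the end of the chain.

**Lemma C.1.** *Let $\alpha\in[0,\frac1{50}]$. At each point with $\Gamma<1$, one of the following holds.*

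1. *An admissible move of $w$ or $\tau/4$ decreases $f-\alpha\Gamma$ at rate at least $c/(qT)$.*
2. *Some hint $U_t$ is not open, and $\nabla_{\tilde w}(f-\alpha\Gamma)=-b\,\nabla_{\tilde w}U_t$ with $b\ge c/T$.*

*Proof.* Subtracting $\alpha\Gamma$ amounts to adding $\alpha$ to $V_J^+$, so we absorb it into $f$. The ordering of the rewards is preserved, and $\beta\le R^\pm\le1.05\beta$. We first record three facts.

**(a) Forward moves.** Let $k$ be the largest active index, and suppose that $d_J\ge\frac18$. To first order,
$$R^+=b_kV_k^++(1-b_k)b_{k-1}V_{k-1}^+ .$$
This expression is nondecreasing in $b_k$ and in $b_{k-1}$.

If $d_k\ge\frac18$, move toward $\Phi_k$. Neither $b_k$ nor $b_{k-1}$ decreases, because the two faces meet. If $d_k<\frac18$, then $k<J$ and $R^+=V_k^+$ to first order. In that case move toward $\Phi_{k+1}$, which is possible since $d_{k+1}\ge\frac14$.

In both cases, each reward with positive weight $\pi^+$ increases at rate at least $c\sigma/q$. The only possible exception is a reward whose hint is not open, and such a reward does not decrease.

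**(b) Backward moves.** Suppose that $\beta>0$ and $d_0\ge\frac18$. Apply the same argument to the smallest active index and the reversed chain. No hints are involved, so some move increases $R^-$ at rate at least $\beta\sigma/q'$. If $b_0>0$, any move toward $\Phi_0$ has this property. In all cases $b_0$ does not decrease.

**(c) Inward moves.** Suppose that $c\le\beta\le\frac12$. Choose $k$ with $b_k\ge\beta/2$. Then $b_k\le\frac12$, so $|\psi'(d_k)|$ is bounded below. Move toward $\Phi_k$. No $b_l$ decreases, and the derivative of $R^\pm$ with respect to each active $b_l$ is at least $\frac12$. The rewards change at rate at most $1/q$. For large $q$, both $R^+$ and $R^-$ therefore increase at a rate bounded below by a constant.

We now distinguish three ranges of $\tau$.

**Range $\tau\le2$.** Here
$$\partial_\tau f=1+\omega'd_0/q'-2b_0-\chi'R^-,\qquad|\omega'd_0/q'|\le\tfrac13 .$$

- If $b_0\ge\frac34$, then $\partial_\tau f\le-\frac16$, and we raise $\tau$.
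- If $b_0<\frac34$ and $\tau\le\frac12$, then $\chi=0$. A move toward $\Phi_0$ decreases $f$ at rate at least $1/(32q')$.
- If $\frac14\le b_0<\frac34$, the same move increases $b_0$ at a rate bounded below by a constant. By (b), no term of $f$ increases.
- Suppose that $b_0<\frac14$ and $\tau>\frac12$. If $\chi'R^-\le\frac1{12}$, then $\partial_\tau f\ge\frac1{12}$, and we lower $\tau$. Otherwise $(\tau-1)\beta\ge c$. Then $\omega=0$ and $\chi\beta\ge20c^2$, and the move in (b) suffices.

For $\tau\ge2$ we have
$$\partial_\tau f=1+2\varphi'(\tau+1)b_0-2(1-\varphi)b_0-\chi'\big((1-\varphi)R^-+\varphi R^+\big)-\varphi'\chi(R^+-R^-).$$
Hence $|\partial_\tau f-1|\le C\beta$. If $\beta\le1/(2C)$, we lower $\tau$. From now on assume that $\beta\ge c$.

**Range $2\le\tau\le3$.** The formula gives $\partial_\tau f\le1+(16-40+8)\beta$. If $\beta\ge\frac12$, we raise $\tau$. Otherwise we use (c).

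**Range $\tau\ge3$.** Here $f=\tau-\chi R^+$, and $\Gamma<1$ implies $d_J>\frac18$. At most one even index $2t$ is active. If it has a hint that is not open and $\pi_{2t}^+\ge\beta/2$, then alternative 2 holds with $b=\chi\sigma\pi_{2t}^+$. Otherwise, under the move in (a), rewards of total weight at least $\beta/2$ increase at rate at least $c\sigma/q$. This gives alternative 1. ∎

### C.2 Nesting the layers

**Scales.** Let $\lambda=2^{-B}\ge\varepsilon$ and $\eta=2^{-E}$, with integers $3\le E\le B$. Starting from $\varrho_0=2B$, iterate
$$\varrho_l=\max\{2E,\lceil\varrho_{l-1}/2\rceil\}$$
until the value $2E$ is first reached, at index $H-1$. Then $H\le\log_2q$, and $H=1$ if $E=B$.

Put $T_l=2^{\varrho_{l-1}-\varrho_l}$ for $1\le l<H$, and $T_H=1/\eta$. Define $r_l=(T_1\cdots T_{l-1})^{-1/2}$ and $r=r_H$. Since $r_l=\lambda2^{\varrho_{l-1}/2}$,
$$r_l/T_l\ge\lambda\quad\text{for all }l,\qquad T_*:=T_1\cdots T_H=\eta\lambda^{-2}.\tag{5}$$

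**The tree.** We build a tree of layers of depth $H$. A layer at level $l$ has $T=T_l$, and all layers at one level share the same variables. There are thus $P=H(q'+1)$ coordinates. All keys other than the public keys $\kappa_0$ are independent and uniform.

A layer at level $l<H$ has one child $(f_t,\Gamma_t)$ for each $t<T_l$. Its hints are
$$U_t=-\frac{f_t(\tilde w)-\alpha_t\Gamma_t(\tilde w)}{500},\qquad\alpha_t=\frac{2-d_{\kappa_{t+1}}(w^{[t+1]})/q}{200}.$$
These are valid hints, $\alpha_t\in[0,\frac1{50}]$, and $U_t$ is open whenever $\Gamma_t\ge1$.

Let $n'\ge8q/\eta^2$. For each secret key $\kappa$ at level $H$, draw $\zeta_{\kappa,1},\dots,\zeta_{\kappa,n'}\in\{\pm1\}^q$. Given the keys, all entries are independent, and entry $s$ has mean $\eta(2\kappa_s-1)$. With $\bar\zeta_\kappa$ the average of these vectors, the hint for $\kappa=\kappa_{t+1}$ is
$$U_t=\frac{\langle\bar\zeta_\kappa,\ w^{[t+1]}-\frac12\mathbf 1\rangle}{4\eta q}.$$

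Call the draw *valid* if the keys in each layer are distinct and every entry of every $\bar\zeta_\kappa$ is within $\eta/2$ of its mean. There are at most $HT_*\le q2^{q/10}$ secret keys. By Hoeffding's inequality and a union bound, the draw is valid with probability $1-o(1)$ as $\varepsilon\to0$. For a valid draw, the hints at level $H$ are valid and open everywhere.

**Rescaling.** Let $\vartheta:\mathbb R\to I$ be smooth and nondecreasing, equal to the identity on $[-\frac\delta2,1+\frac\delta2]$, and constant on each side of $I$. We may take its first three derivatives bounded by $q^{O(1)}$. In the root function, replace each $I$-valued coordinate at level $l$ by $\vartheta(Y_s/r_l)$.

The resulting function of $Y\in\mathbb R^P$ is affine in the vectors $\bar\zeta_\kappa$. We write it as
$$f^\circ+\bar g,\qquad\bar g=\frac1{n'}\sum_ig_i .$$
Here $f^\circ$ has all level-$H$ hints set to zero, and $g_i$ is the linear part evaluated at the vectors $\zeta_{\kappa,i}$.

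A point $Y$ *hits* a key $\kappa_t$ of level $l$ if register $t$ of that level, thresholded at $r_l/2$, equals $\kappa_t$. The *last key* is the key $\kappa_{T_1}$ of the root.

**Lemma C.2.** *There are $\Lambda=q^{O(H)}$ and a fixed penalty, whose sum with $f^\circ$ we denote by $\Psi_0$, such that every valid draw has the following properties.*

1. *$\nabla\Psi_0$ is $\Lambda$-Lipschitz, $\|\nabla\Psi_0(0)\|\le\Lambda$, and $\|\nabla^jg_i\|\le\Lambda r^{2-j}$ for $0\le j\le3$.*
2. *If $|Y_s|\ge2$, the $g_i$ are locally independent of $Y_s$, and $\operatorname{sign}(Y_s)\,\partial_s\Psi_0\ge1$.*
3. *$\|\nabla(\Psi_0+\bar g)(Y)\|\ge\lambda/\Lambda$, unless every point within $\frac1{10}$ of $Y$ hits the last key.*

*Proof.* Expand the recursion. At any point only $O(H)$ terms are nonzero, since each layer has at most one active even face.

A term whose deepest variables are at level $l$ carries the factor $\sigma_1\cdots\sigma_{l-1}\le r_l^2$. Its other factors each depend on one level and have derivatives bounded by $q^{O(1)}$ before rescaling. Its derivatives of order $j\le2$ in $Y$ are therefore bounded by $q^{O(H)}r_l^{2-j}$, almost everywhere when $j=2$.

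The terms of $g_i$ are smooth and carry the factor $\sigma_1\cdots\sigma_H/\eta\le r^2$. The same bound thus holds for them up to $j=3$. This expansion also gives $|\partial_s(f^\circ+\bar g)|\le\Lambda_1r_l$ for a coordinate at level $l$, with $1\le\Lambda_1=q^{O(H)}$.

Take as penalty $\frac{2\Lambda_1}\delta\sum_s\operatorname{dist}(Y_s,[0,r_{l(s)}])^2$, where $l(s)$ is the level of $s$. Claims 1 and 2 follow.

For claim 3, first suppose that some $Y_s/r_l$ lies outside $[-\frac\delta2,1+\frac\delta2]$. The penalty then dominates in that coordinate, and the partial derivative has magnitude at least $r_l\ge\lambda$.

Otherwise $\vartheta$ acts as the identity. If the root gate is at least 1, then $d_J<\frac14$. Each coordinate of the relevant register is then within $\frac38$ of its key bit. Since $r_1=1$, every point within $\frac1{10}$ of $Y$ hits the last key.

If the root gate is below 1, apply Lemma C.1. In alternative 2, the child has $\Gamma_t<1$, so we apply the lemma again to $f_t-\alpha_t\Gamma_t$. Alternative 2 cannot occur at level $H$. At some level $l$ we therefore obtain an admissible move with rate at least $c^l/(qT_1\cdots T_l)$.

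In the variable $Y$, this rate is $c^lr_l/(qT_l)\ge c^H\lambda/q$, by (5). Admissible moves do not increase the penalty to first order, which proves claim 3. ∎

### C.3 Realization as data hyper-cleaning

Let $n'=\max\{m,\lfloor n/2\rfloor\}\ge N/4$, and write $x_i$ for the keep-weight of sample $i$. The ridge term is $\frac12\|z\|^2$. Since $P=O(q\log q)$, we have $n\ge4P$ for small $\varepsilon$.

For each $s\in[P]$, create two groups of $\lfloor n/(4P)\rfloor$ *control samples*, with losses $-RY_s$ and $RY_s$. Here $R=10n/\lfloor n/(4P)\rfloor\le80P$. Together they contribute $-\langle\mathbf c,Y\rangle$ to $G$, where $\mathbf c=\mathbf c(x)$ is a known linear function with range $[-10,10]^P$. Samples not otherwise specified have zero loss.

**Lemma C.3.** *Each valid draw gives a hyper-cleaning instance with $\mu=1$ and $L=3$, in which a call involves only $\Psi_0$, one $g_i$ and known functions. Moreover, there is a known map $x\mapsto\hat Y(x)$ such that $\operatorname{Gap}(x)\ge\lambda q^{-C_1H}$ unless $\hat Y(x)$ hits the last key. Here $C_1\ge1$ is absolute.*

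*Proof.* We first work before a final rescaling.

**Case $n'=m$.** Take $z=Y$ and $F_j=\Psi_0+g_j$. Then $z^*(x)=\mathbf c$, and we set $\hat Y=\mathbf c$. If some $|\mathbf c_s|\ge5$, moving $\mathbf c_s$ to zero shows that the gap is at least 1, by Lemma C.2(2). Otherwise the gap is at least $\|\nabla(\Psi_0+\bar g)(\mathbf c)\|$, and Lemma C.2(3) applies.

**Case $n'=\lfloor n/2\rfloor$.** Take $z=(Y,u,u')$, with two extra scalar coordinates. Let $\varsigma$ be a fixed smooth, compactly supported function equal to the identity on $[-1,1]$. Give $n'$ further samples the losses
$$\ell_i(z)=\tfrac12\|z\|^2-\gamma r\,\varsigma(u/r)\,g_i(Y)+u',\qquad\gamma=\frac1{CR\Lambda}.$$
By Lemma C.2(1), for large $C$ the first three derivatives of the middle term are bounded by $1/R$. In particular, $\ell_i$ is convex.

Put $a_0=n'/n\in[\frac13,\frac12]$, and let every validation loss be
$$F=\Psi_0(Y)+Au+A'u',\qquad A=\frac{1+a_0}{\gamma a_0},$$
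with $A'$ chosen below. Summing over these $n'$ samples, set $a=\frac1n\sum x_i$ and $g_x=\frac1n\sum x_ig_i$.

Inner optimality gives $|u|<r$ and $u'=-a/(1+a)$. It also gives $(1+a)Y=\mathbf c+\gamma u\nabla g_x$. Thus $\hat Y=\mathbf c/(1+a)$ is within $\frac1{10}$ of $Y$. The linear system in (2) reads
$$\begin{aligned}\big((1+a)\,\mathrm{Id}-\gamma u\nabla^2g_x\big)v_Y-\gamma v_u\nabla g_x+\nabla\Psi_0&=0,\\(1+a)v_u-\gamma\langle\nabla g_x,v_Y\rangle+A&=0,\\(1+a)v_{u'}+A'&=0.\end{aligned}\tag{6}$$

For each of the $n'$ samples, $v^\top\nabla\ell_i$ equals $-A'/(1+a)^2$ plus a term of size at most $\Lambda^{O(1)}$ that does not depend on $A'$. Choose $A'=\Lambda^{O(1)}$ so that $v^\top\nabla\ell_i\le-1$ always. Raising all their weights to 1 then shows that $a_0-a\le\operatorname{Gap}(x)$.

Next, $\partial h/\partial\mathbf c=-v_Y$. If some $|\mathbf c_s|\ge5$, then $Y_s$ has the same sign as $\mathbf c_s$ and $|Y_s|\ge2$. Row $s$ of (6) becomes $(1+a)v_s=-\partial_s\Psi_0$, and moving $\mathbf c_s$ to zero shows that the gap is at least 1.

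Otherwise $\|v_Y\|\le\operatorname{Gap}(x)$. Combined with the bound on $a_0-a$, this gives
$$\|\nabla g_x-a_0\nabla\bar g\|+\Big|v_u+\frac1{\gamma a_0}\Big|\le\Lambda^{O(1)}\operatorname{Gap}(x).$$
The first line of (6) now yields $\|\nabla(\Psi_0+\bar g)(Y)\|\le\Lambda^{O(1)}\operatorname{Gap}(x)$. Lemma C.2(3) applies again.

**Normalization.** In both cases, replace $\ell_i(z)$ by $\ell_i(Rz)/R^2$, and $F_j(z)$ by $F_j(Rz)/\Lambda^C$. The ridge term is invariant under the first change. The assumptions now hold with $\mu=1$ and $L=3$, and the gap is divided by $\Lambda^C$. ∎

### C.4 Proof of Theorem 3.9

As in the zero-chain arguments of [29, 2], we show that calls uncover the instance one step at a time.

**Order of the keys.** Order the secret keys depth first. Within a layer, list the keys of child 0, then $\kappa_1$, then the keys of child 1, then $\kappa_2$, and so on. The last key of the root comes last.

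A key enters the functions in two ways. The first is through faces and their rewards. These contributions vanish near any point that hits neither that key nor a later one.

The second is through its hint. The part of the hint that depends on the key vanishes near any point that does not hit the preceding key:

- Above level $H$, this is enforced by the gate of the child.
- For $\kappa_{t+1}$ at level $H$ with $t\ge1$, it is enforced by $b_{2t}$.
- For $\kappa_1$ at level $H$, it is enforced by the weight $\pi^+_{2t}$ of the nearest ancestor whose child index $t$ is positive. If there is no such ancestor, the key is first in the order.

**Blocks of calls.** Let $M_*=\lfloor\eta^{-2}/20\rfloor$ and suppose that $Q<(T_*-1)M_*$. Count the point of the free pass as one more query. Split the queries into blocks of $M_*$, and assign the blocks, in order, to the first $T_*-1$ secret keys of level $H$.

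At the start of the block of a key $\kappa$, reveal all earlier keys and all their sign vectors. Consider a simulated run in which each query of this block is answered as if it hit neither $\kappa$ nor a later key. Each answer then depends only on the revealed information and one vector $\zeta_{\kappa,i}$. The simulated and true runs agree until such a hit occurs.

In the simulated run, a query hits any given later key with probability $2^{-q}$. Its information about $\kappa$ consists of at most $M_*$ conditionally independent sign vectors. The adaptive choice of indices does not matter, since the vectors are identically distributed.

For one bit of $\kappa$, the two possible laws of the observations have relative entropy at most
$$M_*\,\eta\log\frac{1+\eta}{1-\eta}\le3M_*\eta^2\le\frac3{20}.$$
By Pinsker's inequality, their total variation distance is below $\frac13$. The bits and their observations are independent across coordinates. Hence a query hits $\kappa$ with probability at most $(2/3)^q$.

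Since $T_*M_*\le\lambda^{-3}\le2^{3q/20}$, the probability of any premature hit is at most
$$2^{3q/20}\big((2/3)^q+q2^{q/10}2^{-q}\big)=o(1).$$

The simulated free pass reveals at most all the sign vectors of the current key, which is not the last key. The simulated output is therefore independent of the last key, and $\hat Y(\hat x)$ hits it with probability $2^{-q}$.

Thus, with probability $1-o(1)$, the draw is valid and the true output misses the last key. By Lemma C.3, some valid instance has
$$\mathbb E\operatorname{Gap}(\hat x)\ge\tfrac12\lambda q^{-C_1H}.$$

**Choice of parameters.** Set $\bar H=1$ if $N\ge\varepsilon^{-2}$, and $\bar H=\log_2q$ otherwise. Let $\lambda$ be the power of two in $[4\varepsilon q^{C_1\bar H},8\varepsilon q^{C_1\bar H})$. Let $E$ be the largest integer with $E\le B$ and $4^E\le n'/(8q)$.

For small $\varepsilon$, the condition $n\ge\log^2(1/\varepsilon)$ ensures that $E\ge3$. If $N\ge\varepsilon^{-2}$, then $E=B$ and $H=1$. In all cases $H\le\bar H$, so the expected gap above exceeds $\varepsilon$.

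A correct algorithm therefore needs
$$Q\ge(T_*-1)M_*\ge c\lambda^{-2}\eta^{-1}\ge q^{-O(\bar H)}\min\{\sqrt N,\varepsilon^{-1}\}\,\varepsilon^{-2}.$$
This gives both claims of the theorem. ∎

### C.5 Proof of Proposition 3.10

We use a two-point argument [18]. Take $p=1$, $\ell_i(z)=-z$ and $\mu=1$, so that $z^*(x)\in[0,1]$ is the mean keep-weight. Draw a uniform sign $b$, and let $F_j(z)=\zeta_jz$, where the $\zeta_j$ are independent signs with mean $16\varepsilon b$.

For $m\ge C'\varepsilon^{-2}$, their average satisfies $b\bar\zeta\ge8\varepsilon$ with probability at least $0.95$. For small $c$, Pinsker's inequality shows that $c\varepsilon^{-2}$ of the signs determine $b$ with probability at most $\frac23$.

Hence, with probability at least $\frac13-0.05$, we have both $b\bar\zeta\ge8\varepsilon$ and $b\,(z^*(\hat x)-\frac12)\ge0$. On this event the gap is at least $4\varepsilon$, so its expectation exceeds $\varepsilon$. ∎
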